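\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}{Definition}
\newenvironment{proof}{\noindent{\bf Proof}:}{\hfill$\rule{6pt}{6pt}$\medskip}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}{\mathbb{E}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The optimal quantum advantage without discord\\ in fair zero-sum games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wei and Zhang showed that a quantum player can profit against a classical opponent in a zero-sum game even when their shared state has no discord. Their example gains $2/3$ in a game of matching three-sided dice, and they asked how large the gain can be in general. We answer this for swap-symmetric states that are fair, meaning that measuring them gives a correlated equilibrium of payoff zero whichever side each player takes. The classical player chooses her side and then follows this equilibrium. With $n$ strategies per player and no discord, the largest gain in the dice game is $0$ for $n=2$, an explicit number $0.712\ldots$ for $n=3$, and $1$ for $n\ge4$. Over all zero-sum games with payoffs in $[-1,1]$, the corresponding values are $0$, $1/2$ and $1$. If the quantum player is always the one who bets on a match, her optimal advantage in the dice game grows linearly. For $n\ge16$ it lies between $5n/16-4$ and $n/\sqrt6+2\sqrt n$ on zero-discord states, and equals $(n-1)/2$ on separable states.
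\end{abstract}

\section{Introduction}

To understand a quantum advantage, one wants to know which resource it needs and how much can be achieved without that resource. For two parties sharing a state, the usual candidates are entanglement and the weaker correlation called discord \cite{OZ01,DSC08}. Zero-sum games are a convenient place to compare them, because the advantage is a single number: what a quantum player can win from a classical one.

The study of quantum games goes back to Meyer \cite{Mey99} and to Eisert, Wilkens and Lewenstein \cite{EWL99}. We use Zhang's model \cite{Zha12}. Each player receives one part of a state, acts on it, and plays the result of a measurement in the computational basis. Wei and Zhang \cite{WZ15} considered a symmetric state whose direct measurement is a classical correlated equilibrium of payoff zero. The classical player may choose her subsystem and her payoff matrix. She then follows the equilibrium, while the quantum player may deviate by any local operation. Their main example is the \emph{dice game}, with payoff matrices
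\begin{equation}\label{eq:dice}
D=nI-J\quad\text{and}\quad -D,
\end{equation}
where $J$ is the $n\times n$ all-one matrix. The holder of $D$ bets that the two outcomes match.

\paragraph{Advantage with discord}
An entangled state can raise a player's chance of a match from $1/n$ to $1$; see \cite[Theorem 1.1]{Zha12}. For $n=2$, a separable state with positive discord raises it to $3/4$, as demonstrated experimentally in \cite{ZWC12}. Advantages without entanglement have also been studied in the Prisoners' Dilemma \cite{MSD17} and in Bayesian games \cite{Low24,WSW26}. Those works use different models.

\paragraph{Advantage without discord}
Wei and Zhang proved that zero-discord states give no advantage in the dice game for $n=2$, and found one that gives $2/3$ for $n=3$. They also gave an upper bound for $n=3$ that depends on the local basis of the state \cite[Theorem 6]{WZ15}. It shows that $2/3$ is optimal for the basis of their example. We know of no later improvement. Their paper ends with two problems, which we combine as follows.

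\begin{quote}
\emph{How much can the quantum player gain in a zero-sum game with payoffs in $[-1,1]$, if the symmetric shared state has no entanglement, or no discord?}
\end{quote}

We determine the largest gain on fair zero-discord states in every dimension, both for these games and for the dice game. Fairness and gain are defined precisely in Section 2.
\begin{center}
\begin{tabular}{l|ccc}
 & $n=2$ & $n=3$ & $n\ge4$\\\hline
the dice game & $0$ & $0.712\ldots$ & $1$\\
all zero-sum games with payoffs in $[-1,1]$ & $0$ & $1/2$ & $1$
\end{tabular}
\end{center}
The first zero is due to Wei and Zhang. The last column shows that both of their problems have the answer $1$: the quantum player can win with certainty. The second row shows that, without discord, four strategies are needed for this. For $n=3$ we also replace their upper bound by an exact formula for each basis (Theorem \ref{thm:basis}).

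In the dice game the gain cannot exceed $1$, because the classical player may take the matrix $D$ for herself. If the quantum player holds $D$, much more is possible. We show that on fair zero-discord states her best chance of a match lies between $5/16-o(1)$ and $1/\sqrt6+o(1)$ as $n\to\infty$. On fair separable states it is exactly $\frac12+\frac1{2n}$ for $n\ge15$. Thus, for large $n$, discord and entanglement each improve this probability by a constant factor greater than one, and by no more than a constant factor.

\section{Preliminaries}

Both players have strategies $0,\dots,n-1$, where $n\ge2$. We write $[\psi]=\ket\psi\bra\psi$ and $\bar x=1-x$. The all-one vector is $\one$, and $\osc(v)=\max_kv_k-\min_kv_k$. A game $(U,-U)$ is \emph{normalized} if all entries of $U$ lie in $[-1,1]$. A distribution on pairs of strategies is a \emph{correlated equilibrium} \cite{Aum74} if neither player can increase her expected payoff by changing her strategy after seeing only her own component.

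A state $\rho$ on $\mathbb C^n\otimes\mathbb C^n$ is \emph{symmetric} if it is invariant under the swap. Its outcome distribution $Q(k,l)=\bra{kl}\rho\ket{kl}$ is then a symmetric matrix.

\begin{Def}
A state $\rho$ is \emph{fair} for $U$ if it is symmetric and $Q$ is a correlated equilibrium of payoff zero for both $(U,-U)$ and $(-U,U)$.
\end{Def}

\begin{Def}
The optimal payoff of a quantum row player is
\[
\val(U,\rho)=\max_{\{E_k\}}\sum_{k,l}U(k,l)\tr\big(\rho\,(E_k\otimes\ket l\bra l)\big),
\]
where the maximum is over all POVMs. The \emph{gain} of a fair state is the minimum of $\val(V,\rho)$ over $V\in\{U,-U,U^T,-U^T\}$.
\end{Def}
The four matrices correspond to the choices left to the classical player.

\begin{Lem}\label{lem:fair}
A symmetric state is fair for $U$ if and only if $UQ=QU=0$.
\end{Lem}
\begin{proof}
The equilibrium inequalities for the two games are opposite to each other. Together they say that $UQ=\one\alpha^T$ and $QU=\beta\one^T$ for some vectors $\alpha,\beta$. The payoff is then $\one^T\alpha=\one^T\beta$. If it is zero, then $\alpha^T=\one^TQUQ=0$ and $\beta=QUQ\one=0$. The converse is immediate.
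\end{proof}

For the dice game, fairness therefore means $Q=J/n^2$, which is exactly the hypothesis used in \cite{WZ15}. Following that paper we write $QA(\rho)=\val(D,\rho)$. It equals $nw-1$, where $w$ is the optimal probability of guessing the classical player's outcome.\footnote{The open problems in \cite{WZ15} mention the symmetric subspace. We read this as swap invariance, the condition satisfied by the mixed states in that paper. The literal reading is trivial for fair states. A separable state supported on the symmetric subspace is a mixture of states $[\alpha]\otimes[\alpha]$, so $Q=\av\,zz^T$ with $z_k=|\alpha_k|^2$. Then $UQU^T=0$ forces $Uz=0$ for each term, and the gain is zero.}

As noted in \cite{WZ15}, the symmetric states with zero discord are those of the form
\begin{equation}\label{eq:rho}
\rho=\sum_{i,j}P_{ij}[\psi_i]\otimes[\psi_j],
\end{equation}
where $\{\psi_i\}$ is an orthonormal basis and $P$ is a symmetric probability distribution. Define the doubly stochastic matrix $M(k,j)=|\langle k|\psi_j\rangle|^2$, with columns $M^j$. A POVM enters the payoff only through the numbers $\bra{\psi_i}E_k\ket{\psi_i}$. So it is optimal to measure $i$ and play a best response, and
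\begin{equation}\label{eq:val}
Q=MPM^T,\qquad \val(U,\rho)=\sum_i\max_k\,(UMP)(k,i).
\end{equation}

\section{Quantum game without discord}

\subsection{Case 1: at least four strategies}

The idea is to store a piece of each player's outcome in a phase held by her opponent, in the manner of Wiesner's conjugate coding \cite{Wie83}.

\begin{Thm}\label{thm:four}
Let $n\ge4$. The largest gain of a fair zero-discord state in the dice game is $1$. The largest gain in a normalized zero-sum game is also $1$, both for fair zero-discord states and for fair separable states.
\end{Thm}
\begin{proof}
No gain exceeds $1$, since the entries of $-D$, and those of a normalized game, are at most $1$.

Split the strategies into blocks $B_0,B_1$, each of size at least two. Let $\phi_{a,0},\phi_{a,1}$ be two distinct Fourier basis vectors of $\mathbb C^{B_a}$. For positive weights with $w_0+w_1=1$, put
\[
\rho=\sum_{a,b\in\{0,1\}}w_aw_b\,[\phi_{a,b}]\otimes[\phi_{b,a}].
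\]
The four vectors are orthonormal, so $\rho$ has the form \eqref{eq:rho}. Also $Q=qq^T$, where $q_k=w_a/|B_a|$ for $k\in B_a$. By identifying her vector $\phi_{a,b}$, the quantum player learns the block $B_b$ that contains her opponent's outcome.

For the dice game take $w_a=|B_a|/n$, so that $Q=J/n^2$. If she holds $-D$, she plays outside $B_b$ and receives $1$. If she holds $D$, she plays inside $B_b$. She then matches with probability $\sum_bw_b/|B_b|=2/n$, for an expected payoff of $1$.

For a normalized game take $w_0=w_1=1/2$ and $U=uu^T$, where $u_k=(-1)^a$ on $B_a$. The state is fair since $u\cdot q=0$. She knows the sign $u_l$ of her opponent's outcome, so she receives $1$ with certainty on either side.
\end{proof}

The last game has many equilibria, but this is not what makes the gain large. For $0<\epsilon<1$, the game
\[
U_\epsilon=(1-\epsilon)uu^T+\epsilon\,(I-qq^T/\|q\|^2)
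\]
is normalized, and the same state is fair with gain at least $1-2\epsilon$. Its only correlated equilibrium is $qq^T$. Indeed, either player can deviate to $q$, so every equilibrium has payoff zero. Each conditional distribution $y$ of the column player then satisfies $U_\epsilon y\le0$. Since $q^TU_\epsilon y=0$ and $q>0$, we get $U_\epsilon y=0$, and so $y=q$. The same holds for the row player.

\subsection{Case 2: at most three strategies}

The full-rank step in the next lemma is the argument of \cite[Theorem 3]{WZ15}.

\begin{Lem}\label{lem:rank}
If the state \eqref{eq:rho} is fair for $U$ and $\val(U,\rho)\ne0$, then $\rank Q<\rank M<n$.
\end{Lem}
\begin{proof}
If $M$ is invertible, then $UMPM^T=0$ gives $UMP=0$. If $\rank Q=\rank M$, the two matrices have the same column space, so $UQ=0$ gives $UM=0$. In both cases the value is zero by \eqref{eq:val}.
\end{proof}

Hence no game gives a gain for $n=2$. For $n=3$ we may assume that $\rank M=2$ and $Q=qq^T$. The columns of $M$ are then collinear probability vectors. Label them so that
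\begin{equation}\label{eq:x}
M^1=xM^0+\bar xM^2,\qquad 0\le x\le1 .
\end{equation}
Let $p=P\one$ and $r=p_0+xp_1$, so that $q=Mp=rM^0+\bar rM^2$. Put $d=M^0-M^2$ and
\[
h=\bar rP_{01}+(x-r)P_{11}-rP_{12}.
\]
Exchanging the labels $0$ and $2$ changes $(x,r,h)$ to $(\bar x,\bar r,-h)$. If $r\in\{0,1\}$ then $h=0$. For $0<r<1$ define
\[
\Phi(x,r)=r\bar r\min\Big\{\frac r{2x},\frac{\bar r}{\bar x}\Big\},\qquad
\Psi(x,r)=\begin{cases}r^2(x-r)/x^2&\text{if }x>r,\\0&\text{otherwise.}\end{cases}
\]
Inside a minimum, a positive number divided by zero is read as $+\infty$.

\begin{Lem}\label{lem:three}
In this setting, if $\rho$ is fair for $U$, then $\val(U,\rho)=|h|\osc(Ud)$. For given $M$ and $0<r<1$, every $P$ with $Q=qq^T$ satisfies $h\le\max\{\Phi(x,r),\Psi(x,r)\}$, and some such $P$ has $h=\Phi(x,r)$.
\end{Lem}
\begin{proof}
We have $M=q\one^T+dc^T$ with $c=(\bar r,x-r,-r)$, so $MP=qp^T+d(Pc)^T$. The condition $MPM^T=qq^T$ gives $MPc=0$. The kernel of $M$ is spanned by $(-x,1,-\bar x)$, so $Pc=h\,(-x,1,-\bar x)$. Since $Uq=0$, we get $UMP=(Ud)(Pc)^T$. The first claim now follows from \eqref{eq:val}.

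Expanded in the independent vectors $M^0,M^2$, the condition $Q=qq^T$ reads
\begin{align*}
P_{00}+2xP_{01}+x^2P_{11}&=r^2,\\
P_{02}+\bar xP_{01}+xP_{12}+x\bar xP_{11}&=r\bar r,\\
P_{22}+2\bar xP_{12}+\bar x^2P_{11}&=\bar r^2 .
\end{align*}
If $x\le r$, then $h\le\bar rP_{01}\le\Phi$ by the first two equations. If $x>r$, the first equation gives $h\le\max\{r^2\bar r/(2x),\Psi\}$, and in this case $r^2\bar r/(2x)=\Phi$.

To obtain $h=\Phi$, set $P_{11}=P_{12}=0$ and $P_{01}=\Phi/\bar r$. The equations determine the remaining entries. These are nonnegative, and the total mass is $(r+\bar r)^2=1$.
\end{proof}

We need two more facts about $M$. Its rows sum to one, so
\begin{equation}\label{eq:a}
a:=(1+x)M^0\in[0,1]^3,\qquad (2-x)M^2=\one-a .
\end{equation}
Also, since $\psi_0\perp\psi_2$, the three numbers $\sqrt{M(k,0)M(k,2)}$ satisfy the triangle inequalities. This is the classical test for $3\times3$ unistochastic matrices \cite{AP79}.

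\subsection{Optimization in the dice game}

By Lemma \ref{lem:three}, the two sides of the three-sided dice game have the same value, so the gain equals $QA$.

\begin{Thm}\label{thm:basis}
Fix a basis of $\mathbb C^3$ with $\rank M=2$, labelled so that \eqref{eq:x} holds with $x\le1/2$. The maximum of $QA$ over fair states \eqref{eq:rho} with this basis is
\begin{equation}\label{eq:exact}
\osc(a)\cdot\min\Big\{\frac{1+x}{6x},\ \frac{2-x}{3(1-x)}\Big\}.
\end{equation}
\end{Thm}
\begin{proof}
Here $q=\one/3$, so $r=(1+x)/3\ge x$ and $\Psi(x,r)=0$. Lemma \ref{lem:three}, applied to both labellings, gives
\[
|h|\le\max\{\Phi(x,r),\Phi(\bar x,\bar r),\Psi(\bar x,\bar r)\}.
\]
As $\bar r/\bar x\le1\le r/x$, we have $\Phi(\bar x,\bar r)\le r\bar r\cdot\bar r/(2\bar x)\le\Phi(x,r)$. Next,
\[
\Psi(\bar x,\bar r)=r\bar r\cdot\frac{\bar r}{\bar x}\cdot\frac{r-x}{r\bar x}.
\]
The last factor is at most $1$, and it is also at most $2(1-x/r)\le r/(2x)$. So this term is at most $\Phi(x,r)$ too, and the maximum of $|h|$ is $\Phi(x,r)$. Finally, \eqref{eq:a} gives $\osc(Dd)=3\osc(d)=\osc(a)/(r\bar r)$.
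\end{proof}

The second entry of the minimum is the bound $\frac13+\frac1{3x_b}$ of \cite[Theorem 6]{WZ15}, where $x_b=1-x$. Since $\osc(a)\le1$, Theorem \ref{thm:basis} implies that bound.\footnote{The proof there uses the identity $M(P-J/9)=0$, which fails for the example in that paper. Our proof does not use it.} We now optimize over the basis.

\begin{Thm}\label{thm:dice3}
Let $\mu=2\cos(4\pi/9)$. For $n=3$, the largest gain of a fair zero-discord state in the dice game is
\[
\gamma=\frac{1+\sqrt3}{6}\sqrt{3\mu(\mu+2)}=0.712\ldots
\]
\end{Thm}
\begin{proof}
Put $t=(1-2x)/(1+x)\in[0,1]$, $\tau=t(1+t)$ and $v=3M^2-\one$. By \eqref{eq:x} and \eqref{eq:a}, the columns of $3M$ are
\begin{equation}\label{eq:cols}
\one-(1+t)v,\qquad \one+tv,\qquad \one+v .
\end{equation}
Let $L=\osc(v)$ and let $m$ be the median entry of $v$. The entries sum to zero, so the other two are $(-m\pm L)/2$, and $|m|\le L/3$. Since $M\ge0$, all $|v_k|\le1$. Hence $L+|m|\le2$ and $|m|\le1/2$. In these variables \eqref{eq:exact} becomes
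\begin{equation}\label{eq:Lt}
L\cdot\min\Big\{\frac{1+t}{4-2\tau},\ \frac{(1+t)^2}{(2+t)(1+2t)}\Big\}.
\end{equation}
At $t_*=(\sqrt3-1)/2$ we have $\tau=1/2$, and both fractions equal $(1+t_*)/3=(1+\sqrt3)/6$.

\emph{The constraint on $L$.} Let $y_k=9M(k,0)M(k,2)=1-tv_k-(1+t)v_k^2$ and $N=L^2+3m^2$. We have
\[
\sum v_k^2=\frac N2,\qquad \sum v_k^3=-\frac34m(L^2-m^2),\qquad \sum v_k^4=\frac{N^2}8 .
\]
Therefore
\begin{equation}\label{eq:heron}
\Big(\sum y_k\Big)^2-2\sum y_k^2=3-(1+\tau)N+3\tau m(L^2-m^2).
\end{equation}
The left side is nonnegative by the triangle inequalities and Heron's formula. Replacing $m$ by $|m|$ only increases the right side. So we may take $m\ge0$, and with $K=3m(L^2-m^2)$ we have
\begin{equation}\label{eq:NK}
(1+\tau)N-\tau K\le3 .
\end{equation}
Moreover $0\le K\le N$. Indeed $K-N=L^2(3m-1)-3m^2(1+m)$, which is nonpositive for $m\le1/3$. For $m>1/3$, the bound $L\le2-m$ shows that it is at most $-4(2m-1)^2$.

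At $\tau=1/2$, inequality \eqref{eq:NK} says
\[
L^2\le F(m):=\frac{2-3m^2-m^3}{1-m}.
\]
Since $F'(m)=2(m^3-3m+1)/(1-m)^2$, the maximum of $F$ on $[0,1/2]$ is at $m=\mu$. Its value is $L_*^2:=3\mu(\mu+2)$.

\emph{The range $t\ge t_*$.} Since $K\le N$, inequality \eqref{eq:NK} remains true when $\tau$ is lowered to $1/2$. Thus $L\le L_*$. The second fraction in \eqref{eq:Lt} equals $1/(2+t/(1+t)^2)$ and decreases on $[0,1]$. So \eqref{eq:Lt} is at most $\gamma$.

\emph{The range $t\le t_*$.} Put $\sigma=3/(4-2\tau)\in[3/4,1]$. We claim that
\[
\tfrac32\sigma^2N-\tfrac12\sigma^3K\le(1+\tau)N-\tau K .
\]
By linearity it suffices to check $K=0$ and $K=N$. These cases reduce to $(\sigma-1)(\sigma^2+\sigma-1)\le0$ and $3\sigma^2-\sigma^3\le2$, and both hold. So the pair $(\sigma L,\sigma m)$ satisfies \eqref{eq:NK} with $\tau=1/2$, which gives $\sigma L\le L_*$. Then \eqref{eq:Lt} is at most $\sigma L(1+t)/3\le\gamma$.

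\emph{Attainment.} Take $t=t_*$ and
\[
v=\Big(-\frac{L_*+\mu}2,\ \mu,\ \frac{L_*-\mu}2\Big)\approx(-0.956,\ 0.347,\ 0.608).
\]
Then \eqref{eq:cols} defines a doubly stochastic matrix $M$ of rank two, and \eqref{eq:heron} vanishes. So one of the numbers $\sqrt{y_k}$ is the sum of the other two. With suitable signs, the entrywise square roots of $M^0$ and $M^2$ are therefore orthogonal unit vectors $\psi_0,\psi_2$. Complete them to an orthonormal basis by a vector $\psi_1$. Its squared entries are $M^1$, because the rows of $M$ sum to one. Theorem \ref{thm:basis} now gives the value $\gamma$.
\end{proof}

The optimal state supplied by Lemma \ref{lem:three} is simply
\[
\tfrac13\big([\psi_0]\otimes[\psi_1]+[\psi_1]\otimes[\psi_0]+[\psi_2]\otimes[\psi_2]\big).
\]

\subsection{Optimization over all games}

\begin{Thm}\label{thm:all3}
For $n=3$, the largest gain of a fair zero-discord state in a normalized zero-sum game is $1/2$.
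\end{Thm}
\begin{proof}
For the lower bound, use the basis $\ket+,\ket-,\ket2$ of \cite{WZ15}, where $\ket\pm=(\ket0\pm\ket1)/\sqrt2$. Take $u=(1,1,-1)$, $U=uu^T$ and
\[
\rho=\tfrac14\big([+]\otimes[+]+[-]\otimes[2]+[2]\otimes[-]+[2]\otimes[2]\big).
\]
Here $Q=qq^T$ with $q=(1/4,1/4,1/2)$, so $\rho$ is fair. With probability $1/2$ the quantum player sees $+$ or $-$, knows her opponent's sign, and wins $1$. Otherwise her expected payoff is $0$.

For the upper bound, suppose that $\val(U,\rho)>1/2$, and choose the labels so that $h>0$. Let $u$ be a row of $U$ or of $-U$ with $\osc(Ud)\le2u\cdot d$. Since $u\cdot q=0$, the numbers
\[
A=u\cdot M^0=\bar r\,(u\cdot d),\qquad C=-u\cdot M^2=r\,(u\cdot d)
\]
lie in $(0,1]$. Lemma \ref{lem:three} gives $2(A+C)\max\{\Phi,\Psi\}>1/2$. When $x>r$ we have $2(A+C)\Psi=2Cr(x-r)/x^2\le1/2$. So in all cases $2(A+C)\Phi>1/2$, which means $4r\bar rA>\bar x$ and $4r\bar rC>2x$. Using $r\bar r\le1/4$ and $r\bar r^2\le4/27$, we obtain
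\begin{equation}\label{eq:AC}
A>\bar x,\qquad C>2x,\qquad A+C=A/\bar r>\tfrac53\bar x .
\end{equation}
In particular $x<1/2$.

Write the entries of the vector $a$ in \eqref{eq:a} as $1-\epsilon\ge b\ge\eta$, and put $e=\epsilon+\eta$. They sum to $1+x$, so $s:=x-b$ equals $\eta-\epsilon$, and $|x-b|\le e$. The triangle inequality $\sqrt{b\bar b}\le\sqrt{\epsilon\bar\epsilon}+\sqrt{\eta\bar\eta}$ gives $b\bar b\le e-s^2+2\sqrt{\epsilon\eta}$. Since $4\epsilon\eta+s^2=e^2$, Cauchy--Schwarz yields
\[
x\bar x=b\bar b+s^2+s(1-2x)\le e+e\sqrt{1+(1-2x)^2}\le e\,(5/2-x).
\]
Thus
\begin{equation}\label{eq:e}
e\ge\frac{2x\bar x}{5-2x}.
\end{equation}
Put $X=u\cdot a=(1+x)A$ and $Y=u\cdot(a-\one)=(2-x)C$. As all $|u_k|\le1$,
\begin{equation}\label{eq:XY}
\bar bX+bY=u\cdot(a-b\one)\le\sum_k|a_k-b|=1-e .
\end{equation}
We show that \eqref{eq:AC}--\eqref{eq:XY} are inconsistent.

\emph{Suppose $x\ge1/4$.} By \eqref{eq:AC}, $X>1-x^2$ and $Y>2x(2-x)$. The difference of these lower bounds is $\Delta=1-4x+x^2$, and $|\Delta|<1$. From \eqref{eq:XY} and $|x-b|\le e$ we get $e(1-|\Delta|)<x(1-3x+x^2)$. With \eqref{eq:e} this gives
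\[
2\bar x(1-|\Delta|)-(5-2x)(1-3x+x^2)<0 .
\]
The left side equals $(4x-1)(x^2-5x+5)$ if $\Delta\ge0$, and $5x-1-x^2$ if $\Delta<0$. Both are nonnegative on $[1/4,1/2]$, a contradiction.

\emph{Suppose $x<1/4$.} Now \eqref{eq:e} gives $e\ge x/3$. If $X\le Y$, then \eqref{eq:XY} gives $X\le1-x/3$, contradicting $X>1-x^2$. So $X>Y$, and we claim that
\[
X\le1-\frac x3+\frac{4x}3(X-Y).
\]
If $X-Y\le1$, this follows from \eqref{eq:XY}, $b\le x+e$ and $e\ge x/3$. If $X-Y>1$, it follows from $X\le1+x$. The claim can be rewritten as $\alpha A+\beta C\le3-x$, where $\alpha=(3-4x)(1+x)$ and $\beta=4x(2-x)$. But $\alpha>\beta\ge0$, so \eqref{eq:AC} gives
\[
\alpha A+\beta C>\bar x\big(\alpha+\tfrac23\beta\big)=3-x+\tfrac x3(1-4x)(7-5x)\ge3-x,
\]
again a contradiction.
\end{proof}

\section{Betting on a match in high dimension}

In this section the quantum player holds $D$, and fair means $Q=J/n^2$. Recall that $QA=nw-1$, where $w$ is her optimal guessing probability.

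\subsection{States without discord}

\begin{Thm}\label{thm:linear}
For $n\ge16$, some fair zero-discord state has $QA\ge\frac5{16}n-4$. For every $n$, all fair zero-discord states have $QA\le n/\sqrt6+2\sqrt n$.
\end{Thm}
\begin{proof}
\emph{Lower bound.} Let $m=\lfloor n/4\rfloor$. Split the computational basis into blocks $S,T,R$ of sizes $m$, $m$ and $\ell=n-2m\ge2m$. Denote the basis vectors in $S$ and $T$ by $S_x$ and $T_x$, for $x\in\mathbb Z_m$. Put $\zeta=e^{2\pi i/m}$, $s=\ell/(m+\ell)\ge2/3$ and $\theta=1-1/m\ge3/4$.

Let $t_y=m^{-1/2}\sum_x\zeta^{-xy}T_x$, and let $g_y,h_y$ for $y\in\mathbb Z_m$ be $2m$ distinct Fourier basis vectors of $\mathbb C^R$. For $y\ne0$ define
\[
\beta_y=\sqrt{\bar s}\,t_y-\sqrt s\,g_y,\qquad \chi_y=\sqrt s\,t_y+\sqrt{\bar s}\,g_y .
\]
Also put $\chi_0=g_0$ and $\xi_x=m^{-1/2}\sum_y\zeta^{xy}\chi_y$. The vectors $S_x$, $\xi_x$, $h_x$, $\beta_y$ $(y\ne0)$ and $t_0$ are orthonormal. They have the following properties.
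\begin{itemize}
\item The outcome of $\beta_y$ is uniform on $T\cup R$, because $\bar s/m=s/\ell$.
\item The diagonal of $\sum_x[\xi_x]=\sum_y[\chi_y]$ equals $s\theta$ on $T$ and $m(1-s\theta)/\ell$ on $R$.
\item $|\langle T_x|\xi_x\rangle|^2=s\theta^2$.
\end{itemize}
Set $\beta_0=\beta_1$, and write $\{\phi,\psi\}=[\phi]\otimes[\psi]+[\psi]\otimes[\phi]$. Let $\eta=2m(1-s\theta)/(\ell s\theta)$, which is at most $1$ since $s\theta\ge1/2$. Define $\rho$ by
\begin{align*}
n^2\rho={}&(m+\ell)\sum_x\{\beta_x,S_x\}+\frac{\ell}{s\theta}\sum_x\{h_x,\xi_x\}\\
&+\sum_{x,x'}[S_x]\otimes[S_{x'}]+m^2[t_0]\otimes[t_0]+\bar\eta\,\ell^2[h_0]\otimes[h_0].
\end{align*}
We check the diagonal of the right side. The first sum contributes $1$ on $(T\cup R)\times S$ and on its transpose. The second contributes $1$ on $R\times T$ and on its transpose, and $\eta$ on $R\times R$. The last three terms contribute $1$ on $S\times S$, $1$ on $T\times T$, and $\bar\eta$ on $R\times R$. So $\rho$ is a fair state of the form \eqref{eq:rho}.

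The quantum player guesses $S_x$ when she sees $\beta_x$ with $x\ne0$, and guesses $T_x$ when she sees $h_x$. This gives
\[
n^2w\ge(m+\ell)(m-1)+\ell m\theta=(m-1)(2n-3m)\ge\frac{n-7}4\cdot\frac{5n}4 ,
\]
and hence $QA\ge\frac5{16}n-4$.

\emph{Upper bound.} Let $f(i)$ be her optimal guess on seeing $\psi_i$. Put $\kappa_i=\sum_jP_{ij}M(f(i),j)$, so that $w=\sum_i\kappa_i$. For every $k$ we have $M(k,i)\kappa_i\le Q(k,f(i))=n^{-2}$. Summing over $k$ gives $\kappa_i\le1/n$.

Let $F$ be the set of $i$ with $\max_kM(k,i)\le n^{-1/2}$. For $i\notin F$ we have $\kappa_i\le n^{-3/2}$. The terms with $j\in F$ contribute at most $n^{-1/2}$ to $w$. Hence
\[
w\le w'+\frac2{\sqrt n},\qquad\text{where}\quad w'=\sum_{i\in F,\,j\notin F}P_{ij}M(f(i),j).
\]
Define
\[
G(k,l)=n^2\sum_{i\in F,\,f(i)=l}\ \sum_{j\notin F}P_{ij}M(k,i)M(l,j),
\]
and let $b_l=\frac1n\sum_kG(k,l)$ and $c_k=\frac1n\sum_lG(k,l)$. As $P$ is symmetric, $G(k,l)$ and $G(l,k)$ collect disjoint sets of terms of $n^2Q(k,l)$. So $G(k,l)+G(l,k)\le1$. Moreover
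\[
c_k\le n\sum_{i\in F}\kappa_iM(k,i)\le\sum_{i\in F}M(k,i),
\]
and therefore $M(k,j)\le1-c_k$ for $j\notin F$. By symmetry, $P$ gives $F\times F^c$ mass at most $1/2$. Cauchy--Schwarz now yields
\[
w'^2\le\frac12\sum_{i\in F,\,j\notin F}P_{ij}M(f(i),j)^2\le\frac1{2n}\sum_lb_l(1-c_l).
\]
Put $z=b-c$. Since $\sum_lb_l=\sum_lc_l$,
\[
\sum_lb_l(1-c_l)=\frac14\sum_l\big(1-(1-b_l-c_l)^2+z_l^2\big)\le\frac{n+\|z\|^2}4 .
\]
The last step is the familiar bound on the variance of scores in a tournament. Order the indices so that $z$ is nondecreasing. Then
\[
\|z\|^2=\frac1n\sum_{k,l}G(k,l)(z_l-z_k)\le\frac1n\sum_{k<l}(z_l-z_k)=\frac1n\sum_l(2l-n+1)z_l\le\|z\|\sqrt{n/3}.
\]
Thus $\|z\|^2\le n/3$, and $w'^2\le1/6$.
\end{proof}

\subsection{States without entanglement}

Suppose the quantum player could only measure in a basis unbiased to the computational one. Then the separability criterion of \cite{SHB12} would give $QA\le(n-1)/2$. We show that for $n\ge15$ no POVM does better.

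\begin{Thm}\label{thm:sep}
The maximum of $QA$ over fair separable states lies between $(n-1)/2$ and $n/2$. For $n\ge15$ it equals $(n-1)/2$.
\end{Thm}
\begin{proof}
Let $\{\varphi_l\}$ be the Fourier basis. The state
\[
\frac1{2n}\sum_l\big([\varphi_l]\otimes[l]+[l]\otimes[\varphi_l]\big)
\]
is fair and separable; for $n=2$ it is the example in \cite{ZWC12,WZ15}. Measuring in the Fourier basis gives $w\ge\frac12+\frac1{2n}$, that is, $QA\ge(n-1)/2$.

For the upper bound write $\rho=\av\,[\alpha]\otimes[\alpha']$. By symmetry we may take the random pair of unit vectors $(\alpha,\alpha')$ to be exchangeable. Let $z_k=|\alpha_k|^2$, $\omega=\osc(z)$ and $H=[\alpha]-\diag(z)$. The matrix $H$ is traceless and has at most one positive eigenvalue. So its positive and negative parts have the same trace $\lambda\in[0,1]$, which is its top eigenvalue. Primes denote the same quantities for $\alpha'$.

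For an optimal POVM put $W=\sum_lz'_lE_l$, so that $w=\av\,\tr([\alpha]W)$. Fairness gives $\av\,z_kz'_l=n^{-2}$, and hence $\av\,\tr(\diag(z)W)=1/n$. The spectrum of $W$ lies in $[\min z',\max z']$, so $\tr(HW)\le\lambda\omega'$. By exchangeability,
\begin{equation}\label{eq:sep}
QA\le\frac n2\,\av\,(\lambda\omega'+\lambda'\omega).
\end{equation}

If $\lambda>0$, the eigenvalue equation for $H$ gives
\begin{equation}\label{eq:secular}
\sum_k\frac{z_k}{\lambda+z_k}=1,\qquad\text{equivalently}\qquad\sum_k\frac1{\lambda+z_k}=\frac{n-1}\lambda .
\end{equation}
With $y=\max z$ this implies $1\le y/(\lambda+y)+\bar y/\lambda$, that is, $\lambda^2\le(1-y)(\lambda+y)$. The last inequality is trivial if $\lambda=0$. Its right side is concave in $y$, and it also holds with $y$ replaced by $0$. Since $0\le\omega\le y$, we obtain
\begin{equation}\label{eq:ellipse}
\lambda^2\le(1-\omega)(\lambda+\omega).
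\end{equation}
In particular $\lambda^2+\omega^2\le1-\bar\lambda\bar\omega\le1$. Cauchy--Schwarz in \eqref{eq:sep} gives $QA\le n/2$.

Now let $n\ge15$. It suffices to prove that $\lambda\omega'+\lambda'\omega\le1-1/n$ always holds. Put $\Sigma=\lambda+\omega$ and $\Delta=\lambda-\omega$. Inequality \eqref{eq:ellipse} says $\Delta^2/4\le\frac34\Sigma(\frac43-\Sigma)$. Hence $\Sigma\le4/3$, and then
\begin{equation}\label{eq:cons}
\Sigma\le\tfrac43-\tfrac14\Delta^2,\qquad \omega\le1-\tfrac34\lambda^2 .
\end{equation}

\emph{Suppose $\Delta\ge5/n$.} (The case $\Delta'\ge5/n$ is the same.) Let $B=2\lambda+\max z+\min z$. Then
\[
B\le2\lambda+\omega+2/n\le3\lambda(1-1/n).
\]
In the second sum of \eqref{eq:secular}, the terms of the largest and smallest $z_k$ add up to $4/(B-\omega^2/B)$. Cauchy--Schwarz therefore gives
\[
\frac{n-1}\lambda\ge\frac{n^2}{n\lambda+1-\omega^2/B}.
\]
It follows that $\lambda\le(1-1/n)(1-\omega^2/B)\le1-1/n-\omega^2/(3\lambda)$. By \eqref{eq:cons} for $\alpha'$,
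\[
\lambda\omega'+\lambda'\omega\le\lambda-\tfrac34\lambda\lambda'^2+\lambda'\omega\le\lambda+\frac{\omega^2}{3\lambda}\le1-\frac1n .
\]

\emph{Suppose $\Delta,\Delta'<5/n$.} We have $2(\lambda\omega'+\lambda'\omega)=\Sigma\Sigma'-\Delta\Delta'$, which is at most $16/9$ if $\Delta\Delta'\ge0$. Otherwise we may assume $\Delta>0>\Delta'$, and \eqref{eq:cons} bounds it by
\[
\frac{16}9-\frac{\Delta'^2}3+\frac{5|\Delta'|}n\le\frac{16}9+\frac{75}{4n^2}.
\]
For $n\ge15$ this is less than $2-2/n$.
\end{proof}

\section{Conclusion}

For fair symmetric states without discord, we have found the largest gain in every dimension, both in the dice game and over all normalized zero-sum games. From four strategies on, such states do as well as any entangled state when the classical player chooses her side. When the quantum player bets on a match in high dimension, zero-discord, separable and entangled states are separated by constant factors.

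Two questions are not settled here. (1) Does the optimal matching probability on fair zero-discord states converge as $n\to\infty$, and if so, to which value in $[5/16,1/\sqrt6]$? (2) Is $(n-1)/2$ the optimal value of $QA$ on fair separable states for $n<15$ as well?

\end{document}
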